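# Robust Mean-Covariance Solutions with Recourse: Fixed Plans Are Optimal for Serially Uncorrelated Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve a multistage version of the robust mean-covariance problem. Positions are chosen period by period after past returns are observed, subject to compact convex constraints and a convex cost. The goal is to maximize the worst case expected utility of total profit, knowing only the mean and the nonsingular covariance of the real-valued return path. We prove that if returns in different periods are uncorrelated, then a plan fixed at time zero is optimal among all nonrandomized policies. This holds for every non-decreasing, right-continuous utility of subquadratic growth, concave or not. The multistage problem therefore reduces to a one-parameter mean-variance program. We also prove a dynamic projection property, by which a single plan matches a given policy for all concave utilities at once.

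The hypothesis on the covariance is exact: under any serial correlation, some instance has a strict gain from adapting. For arbitrary correlation we prove that affine policies are optimal when the criterion is mean minus expected shortfall, the cost is strictly convex quadratic, the constraints are linear equations, and the covariance is given as an upper bound.

## 1 Introduction

In this paper we determine what the freedom to react is worth to a decision maker who knows only means and covariances.

Consider $T$ periods with return vectors $\mathbf R_t\in\mathbb R^{n_t}$, and let $\mathbf R=(\mathbf R_1,\dots,\mathbf R_T)\in\mathbb R^n$. Random quantities are set in bold. We write $\mathbf R\sim(\mu,\Sigma)$ if $\mathbf R$ has mean $\mu$ and covariance $\Sigma$, and we assume $\Sigma\succ0$. Returns are *serially uncorrelated* if $\Sigma$ is block diagonal, with one block per period.

A *plan* is a vector of positions $x=(x_1,\dots,x_T)$ in a non-empty compact convex set $\mathcal P\subset\mathbb R^n$. It incurs a continuous convex cost $c(x)$. Both $\mathcal P$ and $c$ may couple the periods. A *policy* is a Borel map $\pi:\mathbb R^n\to\mathcal P$ whose block $\pi_t$ depends only on the returns of periods $1,\dots,t-1$. Plans are the constant policies. The profit of a policy is
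$$W^\pi(\mathbf R)=\pi(\mathbf R)'\mathbf R-c(\pi(\mathbf R)).$$
We call a utility $u:\mathbb R\to\mathbb R$ *admissible* if it is non-decreasing and right-continuous, and $u(w)/w^2\to0$ as $w\to+\infty$. This covers all non-decreasing concave utilities, as well as targets, options and bonus schedules. Our subject is the problem
$$(D)\qquad \sup_\pi\ U(\pi),\qquad U(\pi)=\inf_{\mathbf R\sim(\mu,\Sigma)}E[u(W^\pi(\mathbf R))].$$
Nature chooses the law of the whole path. Its support and its conditional moments are unrestricted.

Let (G) denote the restriction of (D) to plans. This is the problem without recourse studied by Popescu [13]. Her projection property shows that $U(x)$ depends only on
$$m_x=x'\mu-c(x),\qquad \sigma_x^2=x'\Sigma x .$$
This leads to the family
$$(P_\lambda)\qquad \max_{x\in\mathcal P}\ \lambda m_x-(1-\lambda)\sigma_x^2,\qquad \lambda\in[0,1],$$
which is a parametric quadratic program (PQP) when $\mathcal P$ is a polytope and $c$ is quadratic.

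With recourse, that argument breaks down. The data $(\mu,\Sigma)$ determine neither the mean nor the variance of $W^\pi$. Uncorrelated returns can be highly predictable, and in a worst case for a plan the first return may reveal all the others. Adapting is useful even for independent returns, since the appetite for risk depends on the profit made so far.

Take, for example, a trader who must sell a block of shares. Almgren and Chriss [1] found the mean-variance efficient fixed schedules. Under a known law with independent increments, fixed schedules are optimal for exponential utility (Schied, Schöneborn and Tehranchi [15]), but adaptive ones strictly improve the mean-variance trade-off (Lorenz and Almgren [9]). We show that if the trader knows only that price changes are white noise, an Almgren–Chriss schedule is optimal for every admissible utility.

The one-stage projection property has been extended to other families of distributions by Yu et al. [20]. Bertsimas et al. [3] treat two-stage moment problems in which recourse is taken after all uncertainty is resolved. Rujeerapaiboon, Kuhn and Wiesemann [14] and Choi, Rujeerapaiboon and Jiang [5] use mean-covariance sets for whole return paths. Their wealth compounds, and they optimize over fixed-mix strategies. Xin and Goldberg [18] compare whole-path and stagewise formulations in inventory control.

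Static solutions are known to be optimal for certain problems with uncertainty sets [2, 10]. Affine policies are known to be optimal in distributionally robust control with expected quadratic costs [12, 16], and with affine rewards under decomposability conditions [11]. See [17] for worst case CVaR constraints. We know of no earlier solution of (D) over all policies for general utilities.

**Contributions and Structure.** Sections 2 and 3 treat serially uncorrelated returns. In Section 2 we prove a *dynamic projection property* (Theorem 1). It assigns to each policy one mean-variance efficient plan that does at least as well for every concave utility.

Section 3 contains the main result (Theorem 2). For every admissible utility, some solution of $(P_\lambda)$ is optimal for (D). Here the plan matching a given policy may depend on the utility. Section 4 gives applications to trading and pricing.

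Section 5 turns to correlated returns. Theorem 3 shows that Theorem 2 holds for no other covariance matrices. Theorem 4 solves a linear-quadratic version with a shortfall criterion and a covariance upper bound by one semidefinite program. These two proofs are in the Appendix.

## 2 The Robust Objective of a Policy

For a plan, Proposition 1 of [13] states that
$$U(x)=V(m_x,\sigma_x),\qquad V(m,\sigma)=\inf_{\mathbf r\sim(m,\sigma^2)}E[u(\mathbf r)].\tag{1}$$
Indeed, if $e$ is a unit vector, $\boldsymbol\eta\sim(0,1)$ and $\mathbf G$ is an independent standard normal vector, then $\boldsymbol\eta e+(I-ee')\mathbf G\sim(0,I)$ has projection $\boldsymbol\eta$ on $e$.

To bound $U(\pi)$ we need three lemmas. The first collects standard facts on moment problems (see Isii [8]), and holds for any $\Sigma\succ0$. Note that $|W^\pi(r)|=O(1+|r|)$, because $\mathcal P$ is compact.

**Lemma 1** *(a) For admissible $u$, the value $U(\pi)$ is unchanged if $\mathbf R$ may have any covariance $\preceq\Sigma$.*

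*(b) Let $\varphi:\mathbb R^n\to\mathbb R$ and $\ell\in\mathbb R$. Suppose $E[\varphi(\mathbf R)]\ge\ell$ for every finitely valued $\mathbf R$ with mean $\mu$ and covariance $\preceq\Sigma$. Then there are $v\in\mathbb R^n$ and $H\succeq0$ with*
$$\varphi(\mu+z)\ge \ell+\operatorname{tr}(H\Sigma)+2v'z-z'Hz\quad\text{for all }z.$$

Proof:

(a) Let $\mathbf R$ have covariance $\Sigma_0\preceq\Sigma$. With probability $\delta$, independently, replace it by $\mu+(\Sigma_0+(\Sigma-\Sigma_0)/\delta)^{1/2}\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is a vector of independent fair signs. The result has moments $(\mu,\Sigma)$. The replacement has norm $O(\delta^{-1/2})$, so its contribution to the expected utility is at most $o(1)$ as $\delta\to0$.

(b) Let $\vartheta(m,M)$ be the infimum of $E[\varphi(\mu+\mathbf Z)]$ over finitely valued $\mathbf Z$ with $E[\mathbf Z]=m$ and $E[\mathbf Z\mathbf Z']\preceq M$. This function is convex, non-increasing in $M$, and below $+\infty$ near $(0,\Sigma)$. Also $\vartheta(0,\Sigma)\ge\ell$. It therefore has a subgradient $(2v,-H)$ at $(0,\Sigma)$, with $H\succeq0$. The claim follows from $\varphi(\mu+z)\ge\vartheta(z,zz')$. $\square$

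By (a), applied in dimension one, $V$ is non-increasing in $\sigma$. It is clearly non-decreasing in $m$. We call a plan *efficient* if no plan has a mean at least as large and a variance at least as small, with one inequality strict. By compactness, every plan is weakly dominated in these two criteria by an efficient one.

For the rest of Sections 2 and 3, returns are serially uncorrelated. In the proofs we use the standardized returns $\mathbf Z=\Sigma^{-1/2}(\mathbf R-\mu)$ and rename $\Sigma^{1/2}x$ as $x$. Since $\Sigma$ is block diagonal, this does not change what is known in each period. Now $\sigma_x=|x|$ is the Euclidean norm, $m_x=b(x)$ is continuous and concave, and a policy earns
$$W(z)=b(\pi(z))+\pi(z)'z .$$
Define
$$B(z)=\max_{x\in\mathcal P}\{b(x)+x'z\},\qquad \Phi(s)=\max_{x\in\mathcal P}\{b(x)-s|x|\}\quad(s\ge0).$$
The minimax theorem gives
$$\Phi(s)=\min_{|e|\le1}B(-se).\tag{2}$$

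We will test policies on a tree in which returns follow a reference path until they crash, at most once. The martingale behind it is the classical extremal example for Ville's maximal inequality. Bounding a trading gain under a martingale law is the usual superhedging argument [7]. A single-drop worst case also arises in [19].

**Lemma 2 (Single-Crash Tree)** *Let $a_1,\dots,a_J\in\mathbb R^n$ each be supported in one period, listed in non-decreasing order of period. Let $z^0\in\mathbb R^n$, $D>0$ and $y_1,\dots,y_J\ge0$. Put $Y_j=y_1+\dots+y_j$ and $S_j=D/(D+Y_j)$, with $Y_0=0$. Let $\mathbf Z$ equal*
$$z^*=z^0+\sum_{i\le J}y_ia_i\quad\text{with probability }S_J,$$
$$z^j=z^0+\sum_{i<j}y_ia_i-(D+Y_{j-1})a_j\quad\text{with probability }S_{j-1}-S_j\quad(1\le j\le J).$$
*Then $\mathbf Z$ has mean $z^0$ and covariance $D\sum_jy_ja_ja_j'$, and every policy satisfies $E[W(\mathbf Z)]\le B(z^0)$.*

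Proof:

Write $\mathbf Z=z^0+\sum_j\mathbf X_ja_j$. If there has been no crash before step $j$, then $\mathbf X_j$ equals $-(D+Y_{j-1})$ with probability $y_j/(D+Y_j)$, and equals $y_j$ otherwise. After a crash, $\mathbf X_j=0$. So the $\mathbf X_j$ are martingale differences, and $E[\mathbf X_j^2]=S_{j-1}y_j(D+Y_{j-1})=Dy_j$. By the definition of $B$,
$$W(\mathbf Z)\le B(z^0)+\sum_j\big(\pi(\mathbf Z)'a_j\big)\mathbf X_j .$$
The coefficient $\pi(\mathbf Z)'a_j$ is a function of $\mathbf X_1,\dots,\mathbf X_{j-1}$, so the sum has mean zero. $\square$

The next lemma turns bounds along the efficient frontier into a single plan.

**Lemma 3** *Let $\mathcal E$ be a convex set. Let $g:\mathcal E\times\mathbb R\to\mathbb R$ be convex in its first argument, with $g(\cdot,-1)$ bounded below. Suppose that for each $s\ge0$ there is an $e\in\mathcal E$ such that*
$$E[g(e,\boldsymbol\eta)]\le\Phi(s)\quad\text{whenever }\boldsymbol\eta\text{ has mean }-s\text{ and at most two values.}\tag{3}$$
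*Then there are an efficient plan $x$ and a number $\sigma\ge|x|$ with the following property. For every finite $F\subset\mathbb R$ and $\varepsilon>0$, some $e\in\mathcal E$ satisfies*
$$g(e,\eta)\le b(x)+\sigma\eta+\varepsilon\quad\text{for all }\eta\in F.\tag{4}$$

Proof:

Fix a finite $F\ni-1$ and $\varepsilon\in(0,1]$. Let $\Theta$ be the polytope of probability vectors $\theta$ on $F$ whose mean $\bar\eta(\theta)$ is non-positive. The function
$$\Lambda(e,x;\theta)=\sum_{\eta\in F}\theta_\eta\, g(e,\eta)-b(x)-\bar\eta(\theta)|x|$$
is convex in $(e,x)\in\mathcal E\times\mathcal P$ and affine in $\theta\in\Theta$. Each $\theta$ is a mixture of laws with the same mean and at most two atoms. Hence (3), with $s=-\bar\eta(\theta)$, gives $\inf_{e,x}\Lambda\le0$.

Since $\Theta$ is compact, the minimax theorem [6] provides $(e,x)$ with $\max_\Theta\Lambda\le\varepsilon$. This maximum is a linear program. Let $\kappa\ge0$ be an optimal multiplier of its constraint $\bar\eta\le0$. Then (4) holds with $\sigma=|x|+\kappa$.

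Taking $\eta=-1$ in (4) bounds $\sigma$ independently of $(F,\varepsilon)$. So the pairs $(x,\sigma)$ have a cluster point along the net in which $F$ increases and $\varepsilon$ decreases to zero. By continuity of $b$, this point has the stated property. The property is kept if $x$ is replaced by an efficient plan that dominates it. $\square$

We can now give the multistage form of the projection property. Whatever nature can do to a suitable plan, she can do to the policy, up to added noise and an arbitrarily small error.

**Theorem 1 (Dynamic Projection Property)** *Suppose returns are serially uncorrelated. For every policy $\pi$ there is an efficient plan $x$ with the following property. For every finitely valued $\mathbf r\sim(m_x,\sigma_x^2)$ and every $\varepsilon>0$, there is a vector $\mathbf R\sim(\mu,\Sigma)$, defined jointly with $\mathbf r$, such that*
$$E[W^\pi(\mathbf R)\mid\mathbf r]\le\mathbf r+\varepsilon .$$

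Proof:

For $|e|\le1$ and $\eta\in\mathbb R$, let
$$g(e,\eta)=\inf\{E[W(\mathbf Z)]:\ \mathbf Z\text{ finitely valued},\ E[\mathbf Z]=\eta e,\ E[\mathbf Z\mathbf Z']\preceq\eta^2I\}.$$
The constant $\mathbf Z=\eta e$ is feasible and $W$ grows at most linearly, so $g(\cdot,\eta)$ is bounded. It is convex, since laws can be mixed. Given the mean, the second moment constraint says that the covariance is $\preceq\eta^2(I-ee')$.

We verify (3), taking $e$ optimal in (2). If $e=0$ or $\boldsymbol\eta$ is constant, it follows from $W\le B$. Otherwise $\boldsymbol\eta$ takes two values
$$\eta_+=y-s,\qquad \eta_-=-D-s\qquad(y,D>0),$$
and $\eta_+$ has probability $\theta=D/(y+D)$.

Let $e_t$ be the part of $e$ in period $t$, and put $\omega_t=|e_t|^2/|e|^2$. Apply Lemma 2 with $z^0=-se$, $a_t=e_t/\omega_t$ and $y_t=y\omega_t$, omitting periods with $e_t=0$. The tree has mass $\theta$ at $z^*=\eta_+e$, and its covariance is $Dy\sum_te_te_t'/\omega_t\preceq DyI$.

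Let $\nu_-$ be its conditional law given a crash. This law has mean $\eta_-e$. The covariance of the tree equals $Dy\,ee'+(1-\theta)\operatorname{Cov}(\nu_-)$, so
$$\operatorname{Cov}(\nu_-)\preceq D(y+D)(I-ee').$$
Now replace $a_t$ by $-a_t$ and exchange $y$ and $D$. This second tree has mass $1-\theta$ at $\eta_-e$. Its crash law $\nu_+$ has mean $\eta_+e$ and covariance $\preceq y(y+D)(I-ee')$.

Since
$$\frac{\eta_-^2}{D}+\frac{\eta_+^2}{y}=y+D+\frac{s^2}{D}+\frac{s^2}{y}\ge y+D,$$
there is a $\beta\in[0,1]$ with $\beta D(y+D)\le\eta_-^2$ and $(1-\beta)y(y+D)\le\eta_+^2$. Mixing the two trees with weights $\beta$ and $1-\beta$ gives the law
$$\theta\,[\beta\delta_{\eta_+e}+(1-\beta)\nu_+]+(1-\theta)\,[\beta\nu_-+(1-\beta)\delta_{\eta_-e}].$$
The two brackets are feasible for $g(e,\eta_+)$ and $g(e,\eta_-)$. By Lemma 2, the expected profit under this law is at most $B(-se)=\Phi(s)$. This proves (3).

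Take $(x,\sigma)$ from Lemma 3. Write $\mathbf r=b(x)+|x|\boldsymbol\eta$ with $\boldsymbol\eta\sim(0,1)$, or with $\boldsymbol\eta=0$ if $x=0$. Let $F$ consist of $0$ and the values of $\boldsymbol\eta$. By (4), there are an $e$ and laws $\tau_\eta$, $\eta\in F$, feasible for $g(e,\eta)$, with expected profit at most $b(x)+\sigma\eta+\varepsilon/2$. Necessarily $\tau_0=\delta_0$.

Given $\boldsymbol\eta$, draw $\mathbf Z$ from $\tau_{\boldsymbol\eta}$ with probability $|x|/\sigma$ (read as $0$ if $\sigma=0$), and set $\mathbf Z=0$ otherwise. Then
$$E[\mathbf Z]=0,\qquad E[\mathbf Z\mathbf Z']\preceq I,\qquad E[W(\mathbf Z)\mid\mathbf r]\le\mathbf r+\varepsilon/2 .$$
The replacement in the proof of Lemma 1(a) makes the covariance exactly $I$. It changes the conditional expectation by $O(\sqrt\delta)$, which is below $\varepsilon/2$ for small $\delta$. $\square$

**Corollary 1** *Let $\pi$ and $x$ be as in Theorem 1. Let $\psi$ be a law-invariant, upper semicontinuous functional on $L^2$ such that $\psi(\mathbf X)\le\psi(\mathbf Y)$ whenever $E[\mathbf X\mid\mathbf Y]\le\mathbf Y$. Then*
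$$\inf_{\mathbf R\sim(\mu,\Sigma)}\psi(W^\pi(\mathbf R))\le\inf_{\mathbf R\sim(\mu,\Sigma)}\psi(W^x(\mathbf R)).$$

Proof:

Any $W^x(\mathbf R)$ is an $L^2$ limit of finitely valued $\mathbf r_k\sim(m_x,\sigma_x^2)$. By Theorem 1, the left side is at most $\psi(\mathbf r_k+1/k)$. Let $k\to\infty$. $\square$

Examples of $\psi$ are expected non-decreasing concave utilities and the negative of conditional value at risk (CVaR). The same plan serves for all of them. So plans remain optimal when one such worst case criterion is maximized subject to lower bounds on any number of others.

## 3 General Utilities via PQP

Theorem 1 controls the profit only in conditional mean. This is not enough for a non-concave utility, which may benefit from added noise. We need a tree that controls every crash path separately. The next lemma builds one, adapted to the quadratic function supplied by Lemma 1(b).

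Let $q(z)=2v'z-z'Hz$, with $H\succ0$ and $\operatorname{tr}H=1$. Call $a$ a *step* if it is supported in one period and $a'Ha=1$. Define
$$k=\max\{v'a:\ a\text{ is a step}\},\qquad p(\eta)=2k\eta-\eta^2 .$$

**Lemma 4** *Let $|z^0|\le s$. Then $q(z^0)\ge p(-s)$. Moreover, for any $\eta_-<-s<\eta_+$ there is a single-crash tree with mean $z^0$, $Y_J=\eta_++s$ and $D=-s-\eta_-$, such that*
$$q(z^*)\ge p(\eta_+),\qquad q(z^j)\ge p(\eta_-)\quad(1\le j\le J).$$

Proof:

*Choice of steps.* Write $\|z\|=(z'Hz)^{1/2}$, and let $z^0_t$ be the part of $z^0$ in period $t$. By Cauchy–Schwarz,
$$\sum_t\|z_t^0\|\le\sum_t(\operatorname{tr}H_{tt})^{1/2}|z_t^0|\le|z^0|\le s .$$
For each non-zero $z_t^0$, take the step $-z_t^0/\|z_t^0\|$ with weight $\|z_t^0\|$. Let $a^*$ be a step attaining $k$, and add the steps $a^*$ and $-a^*$, each with weight $\frac12(s-\sum_t\|z_t^0\|)$. List all these steps as $a_1,\dots,a_J$ in order of period, with weights $\gamma_j\ge0$. Then
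$$z^0=-\sum_j\gamma_ja_j,\qquad\sum_j\gamma_j=s .$$

*An identity.* Put $\Delta_j=k-v'a_j$ and $d_{ij}=1-a_i'Ha_j$. All these numbers are non-negative, and at least one $\Delta_j$ is zero. Expanding both quadratics gives, for every $\zeta\in\mathbb R^J$,
$$q\Big(\sum_j\zeta_ja_j\Big)-p\Big(\sum_j\zeta_j\Big)=2\sum_j\zeta_jA_j(\zeta),\qquad A_j(\zeta)=-\Delta_j+\sum_{i<j}d_{ij}\zeta_i .\tag{5}$$
Each $A_j$ is non-decreasing and depends only on $\zeta_1,\dots,\zeta_{j-1}$. At $\zeta=-\gamma$ every term on the right is non-negative, so $q(z^0)\ge p(-s)$.

*The reference path.* We construct $\rho\in\mathbb R^J$ with
$$\rho\ge-\gamma,\qquad\sum_j\rho_j=\eta_+,\qquad A_j(\rho)\le0\ \text{ and }\ \rho_jA_j(\rho)\ge0\ \text{ for all }j.\tag{6}$$
If $\eta_+\le0$, then $s>0$ and $\rho=(\eta_+/s)\gamma$ works.

If $\eta_+>0$, start from $\rho=0$, where all $A_j\le0$ and at least one vanishes. Let $j$ be the last index with $A_j(\rho)=0$. Increase $\rho_j$ until either $\sum_i\rho_i=\eta_+$, or some $A_i$ with $i>j$ reaches zero. In the second case, repeat.

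Increasing $\rho_j$ leaves $A_1,\dots,A_j$ unchanged, and each round uses a larger index than the one before. So the procedure stops within $J$ rounds. At the end $\rho\ge0$, all $A_j(\rho)\le0$, and $A_j(\rho)=0$ wherever $\rho_j>0$. This gives (6).

*The tree.* Use Lemma 2 with $y_j=\rho_j+\gamma_j$. Then $z^*=\sum_j\rho_ja_j$, and (5) and (6) give $q(z^*)\ge p(\eta_+)$. The crash path $z^j$ has coefficients
$$\zeta=(\rho_1,\dots,\rho_{j-1},\ -\gamma_j-D-Y_{j-1},\ -\gamma_{j+1},\dots,-\gamma_J),$$
which sum to $\eta_-$. For $i<j$, the term $\zeta_iA_i(\zeta)$ equals $\rho_iA_i(\rho)\ge0$. For $i\ge j$ we have $\zeta_i\le0$, and $A_i(\zeta)\le A_i(\rho)\le0$ because $\zeta\le\rho$. Thus every term in (5) is non-negative, and $q(z^j)\ge p(\eta_-)$. $\square$

Let $x(\lambda)$ denote the solution of $(P_\lambda)$. It is unique for $\lambda<1$. For $\lambda=1$ we take the solution of least variance.

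**Theorem 2** *Suppose returns are serially uncorrelated and $u$ is admissible. Then*
$$\max_\pi\ \inf_{\mathbf R\sim(\mu,\Sigma)}E[u(W^\pi(\mathbf R))]\;=\;\max_{x\in\mathcal P}V(m_x,\sigma_x)\;=\;\max_{\lambda\in[0,1]}V(m_{x(\lambda)},\sigma_{x(\lambda)}).$$
*In particular, one of the plans $x(\lambda)$ is optimal among all policies.*

Proof:

For each law of $\mathbf R$, the expected utility of a plan is upper semicontinuous in $x$, by right-continuity of $u$ and Fatou's lemma. Hence $U$ is upper semicontinuous on $\mathcal P$ and attains its maximum there. By (1) and the monotonicity of $V$, an efficient plan attains it. Every efficient plan is some $x(\lambda)$, as one sees by supporting the convex set $\{(m,w): m\le m_x,\ w\ge\sigma_x^2\text{ for some }x\in\mathcal P\}$ at its boundary. This proves the second equality.

It remains to show that for each policy $\pi$ with $U(\pi)>-\infty$ and each $\delta>0$, some plan has $U(x)\ge U(\pi)-\delta$.

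Apply Lemma 1 to $u(W(z))$, add $\delta I/n$ to the resulting matrix, and normalize its trace. We obtain $\kappa>0$ and a function $q$ as in Lemma 4 with
$$u(W(z))\ge U(\pi)-\delta+\kappa(1+q(z))\quad\text{for all }z.\tag{7}$$
Define
$$f(\eta)=\inf\{W(z):\ q(z)\ge p(\eta)\}.$$
The feasible set is bounded and contains $\eta a^*$, so $f$ is finite. By (7) and right-continuity,
$$u(f(\eta))\ge U(\pi)-\delta+\kappa(1+p(\eta)).\tag{8}$$

Let $s\ge0$. By (2), choose $z^0$ with $|z^0|\le s$ and $B(z^0)=\Phi(s)$. Lemma 4 gives $f(-s)\le W(z^0)\le\Phi(s)$.

Next let $\boldsymbol\eta$ have mean $-s$ and two values $\eta_-<-s<\eta_+$. In the tree of Lemma 4, the probability $D/(D+Y_J)$ of $z^*$ equals the probability of $\eta_+$. Also $f(\eta_+)\le W(z^*)$, and $f(\eta_-)\le W(z^j)$ for every $j\ge1$. By Lemma 2,
$$E[f(\boldsymbol\eta)]\le E[W(\mathbf Z)]\le\Phi(s).$$

So Lemma 3 applies, with $\mathcal E$ a single point and $g=f$. It gives a plan $x$ and $\sigma\ge|x|$ such that $f(\eta)\le b(x)+\sigma\eta$ for all real $\eta$. With (8), this yields
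$$u(b(x)+\sigma\eta)\ge U(\pi)-\delta+\kappa(1+2k\eta-\eta^2)\quad\text{for all }\eta .$$
For any $\mathbf Z\sim(0,I)$, substitute $\boldsymbol\eta=x'\mathbf Z/\sigma$, or $\boldsymbol\eta=0$ if $\sigma=0$. This variable has mean zero and variance at most one. Taking expectations gives $U(x)\ge U(\pi)-\delta$. $\square$

**Example 1.** Convexity of $\mathcal P$ cannot be dropped. Take two periods with $\mu=(2,1)$, $\Sigma=I$ and $c=0$. Require $x_1=1$ and $x_2\in\{0,1\}$, and let $u(w)=1_{\{w\ge0\}}$. By the one-sided Chebyshev bound, the two plans have values $4/5$ and $9/11$.

Consider the policy that takes $x_2=1$ exactly when $\mathbf R_1<0$. It fails only if $2\mathbf R_1+\mathbf R_2<0$, so its value is at least $5/6$. Theorem 2, applied to the convex hull, shows that no policy does better, because the best plan there is $x_2=1/2$ and has value $5/6$.

## 4 Applications in Finance and Pricing

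Returns are serially uncorrelated throughout this section.

### 4.1 Dynamic Portfolio Management and Incentives

Let $x_t$ be the amounts invested in risky assets and $\mathbf R_t$ their discounted excess returns. The set $\mathcal P$ may express position limits, short-sale bans and turnover limits, and $c$ may express trading costs on changes in these amounts. Theorem 2 carries the one-stage formulas of [13, Section 4.1] over to arbitrary trading strategies. For a target $\alpha$,
$$\max_\pi\inf_{\mathbf R\sim(\mu,\Sigma)}P(W^\pi\ge\alpha)=\max_{x\in\mathcal P}\frac{(m_x-\alpha)_+^2}{(m_x-\alpha)^2+\sigma_x^2},$$
where $0/0$ is read as $1$. For a shortfall penalty,
$$\min_\pi\sup_{\mathbf R\sim(\mu,\Sigma)}E[(\alpha-W^\pi)_+]=\min_{x\in\mathcal P}\tfrac12\Big[\alpha-m_x+\sqrt{(\alpha-m_x)^2+\sigma_x^2}\Big].$$
The theorem also covers pay schedules with several bonus tiers, commissions and caps. Under any such schedule, neither locking in gains nor gambling after losses raises the manager's guaranteed expected pay above that of the best plan.

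### 4.2 Optimal Execution

A trader starts with $x_0=X$ shares, holds $x_t$ during period $t$, and ends with $x_{T+1}=0$. Price changes have mean zero and variance $\sigma^2$. Take $\mathcal P=\{X\ge x_1\ge\dots\ge x_T\ge0\}$ and $c(x)=\kappa\sum_{t=1}^{T+1}(x_{t-1}-x_t)^2$, with $\kappa>0$. The first order conditions of $(P_\lambda)$ give the schedules of [1]:
$$x_t=X\,\frac{\sinh(\omega(T+1-t))}{\sinh(\omega(T+1))},\qquad 2(\cosh\omega-1)=\frac{(1-\lambda)\sigma^2}{\lambda\kappa}.$$
The limits $\omega=0$ and $\omega=\infty$ are uniform selling and immediate selling. For any admissible utility, the search over all adaptive selling strategies reduces to the choice of $\omega$.

### 4.3 Dynamic Multi-Product Pricing

A firm chooses margins $x_t$ for its products and then observes the demand $d_t(x_1,\dots,x_t)+\mathbf R_t$. The noise is exogenous, has mean zero, and has unrestricted support. Suppose the expected profit $\sum_tx_t'd_t(x_1,\dots,x_t)$ is continuous and concave, as in condition (C1) of [13]. Taking $c$ to be its negative gives an instance of (D). A price path announced in advance is therefore optimal, even when past prices affect current demand.

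## 5 Extensions to Correlated Returns

Serial uncorrelatedness is exactly the condition under which plans always suffice.

**Theorem 3** *Let $\mu$ be arbitrary and let $\Sigma\succ0$ not be block diagonal. Then there are a line segment $\mathcal P$ and a linear cost $c$ such that, for $u(w)=\min(w,3w)$, some policy is strictly better than every plan.*

The gain can still be bounded. Suppose $\theta\Sigma_0\preceq\Sigma\preceq\Sigma_0$, with $\Sigma_0$ block diagonal and $\theta>0$. By Lemma 1(a) and Theorem 2, the value of (D) at $\Sigma$ is at most the value of (G) at $\theta\Sigma_0$, and hence at most the value of (G) at $\theta\Sigma$. So adapting is worth no more than shrinking the covariance by the factor $\theta$.

For arbitrary correlation we can solve the following variant exactly. Let $\mathcal P$ be an affine subspace, let $c(x)=x'Cx$ with $C\succ0$, and let
$$u(w)=w-\kappa(\alpha-w)_+,\qquad\kappa>0 .$$
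Nature may choose any $\mathbf R$ with mean $\mu$ and covariance $\preceq\Sigma$. Positions are now unbounded, so Lemma 1(a) does not apply, and this inequality is part of the model.

Write $\bar r=(1,r)$. Let $\mathcal L$ be the affine space of matrices $L$ for which $r\mapsto L\bar r$ is a policy. Such a policy earns $\bar r'W_L\bar r$, where
$$W_L=\tfrac12(L'N+N'L)-L'CL,\qquad N=[\,0\ \ I\,].$$
Let $\Omega$ be the second moment matrix of $(1,\mathbf R)$ for $\mathbf R\sim(\mu,\Sigma)$. Let $E_0$ have a one in its top left corner and zeros elsewhere.

**Theorem 4** *In this variant, for any $\Sigma\succ0$, every policy is matched or beaten by an affine policy. The optimal value is*
$$\sup_{L\in\mathcal L,\ Q=Q'}\big\{\operatorname{tr}(Q\Omega):\ NQN'\preceq0,\quad W_L\succeq Q,\quad(1+\kappa)W_L-\kappa\alpha E_0\succeq Q\big\}.\tag{9}$$

By Schur complements, (9) is a semidefinite program with matrices of order at most $2n+1$.

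## 6 Conclusions

We showed that when only means and covariances are known and periods are uncorrelated, the multistage problem (D) has the same value as the problem without recourse. This holds for all admissible utilities, compact convex constraints and convex costs. It fails in some instance for every other nonsingular covariance matrix. In this model, any guaranteed gain from a dynamic strategy must come from serial correlation or from information beyond the first two moments.

The results do not cover support restrictions, prescribed conditional moments, or constraints that depend on realized wealth. For concave utilities, randomization adds nothing, by Jensen's inequality. For non-concave utilities we have not treated it. We also leave open whether one plan can match a given policy for all non-concave utilities simultaneously.

## Appendix

**Proof of Theorem 3:** Choose vectors $a_1$ and $a_2$, supported in an earlier and a later period, such that $\mathbf Z_i=a_i'(\mathbf R-\mu)$ have unit variance and correlation $\varrho\in(0,1)$. Let
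$$\mathcal P=\{a_1+ya_2:|y|\le1\},\qquad c(a_1+ya_2)=(a_1+ya_2)'\mu-\varrho y/2 .$$
The profit is $\mathbf W=\mathbf Z_1+y\mathbf S$, where $\mathbf S=\mathbf Z_2+\varrho/2$. Note that $u(w)=2w-|w|$.

For a plan, (1) allows nature to make $|\mathbf W|$ constant. Its value is therefore at most
$$\varrho y-\sqrt{1+2\varrho y+y^2+\varrho^2y^2/4}\ \le\ \varrho y-(1+\varrho y)=-1 .$$

Now use the policy $y=\varepsilon\boldsymbol\xi$, where $\boldsymbol\xi\in\{-1,1\}$ is the sign of $\mathbf Z_1$ and $0<\varepsilon\le1$. Fix any $\mathbf R\sim(\mu,\Sigma)$ and put $d=\||\mathbf W|-1\|_2$. The identity $u(w)=2w-\frac12(1+w^2)+\frac12(|w|-1)^2$ gives
$$E[u(\mathbf W)]=-1+\varepsilon E[(2\boldsymbol\xi-|\mathbf Z_1|)\mathbf S]-\tfrac12\varepsilon^2E[\mathbf S^2]+\tfrac12d^2 .$$
We have
$$2\boldsymbol\xi-|\mathbf Z_1|=(2\mathbf Z_1-1)+(2\boldsymbol\xi+1)(1-|\mathbf Z_1|),\qquad E[(2\mathbf Z_1-1)\mathbf S]=\tfrac32\varrho .$$
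Also $\|\mathbf S\|_2\le2$ and $\||\mathbf Z_1|-1\|_2\le d+2\varepsilon$. By Cauchy–Schwarz,
$$E[u(\mathbf W)]\ge-1+\tfrac32\varrho\varepsilon-6\varepsilon(d+2\varepsilon)-2\varepsilon^2+\tfrac12d^2\ge-1+\tfrac32\varrho\varepsilon-32\varepsilon^2 .$$
For $\varepsilon=\varrho/32$ the right side is $-1+\varrho^2/64>-1$. $\square$

**Proof of Theorem 4:** Let $(L,Q)$ be feasible in (9). The quadratic $\bar r'Q\bar r$ is concave and lies below the utility of the affine policy $L$. So that policy has value at least $\operatorname{tr}(Q\Omega)$.

Conversely, let a policy $\pi$ have value $\ell>-\infty$. Lemma 1(b) gives a concave quadratic $q_1(r)=\bar r'Q_1\bar r$ below $u(W^\pi(r))$, with $\operatorname{tr}(Q_1\Omega)=\ell$. Put $q_2=(q_1+\kappa\alpha)/(1+\kappa)$, with matrix $Q_2$. Then
$$W^\pi\ge\max(q_1,q_2),\qquad q_1-q_2\text{ is concave}.$$
We must find $L\in\mathcal L$ with $W_L\succeq Q_1$ and $W_L\succeq Q_2$. For $M_1,M_2\succeq0$, define
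$$h(M_1,M_2)=\sup_{L\in\mathcal L}\ \sum_{i=1}^2\operatorname{tr}\big((W_L-Q_i)M_i\big).$$
By the minimax theorem [6], $\sup_L\min_i\lambda_{\min}(W_L-Q_i)$ equals the minimum of $h$ subject to $\operatorname{tr}M_1+\operatorname{tr}M_2=1$. The supremum is attained, because $\operatorname{tr}W_L\to-\infty$ as $|L|\to\infty$. So it is enough to show that $h\ge0$.

The function $h$ is convex and positively homogeneous. On pairs of positive definite matrices it is finite, hence continuous. It suffices to prove $h\ge0$ on a dense set of such pairs. Continuity then covers all positive definite pairs, and convexity along segments covers the boundary.

Let $M_1,M_2\succ0$, scaled so that their top left entries satisfy $g_1+g_2=1$. Then $M_1/g_1$ is the moment matrix of a law with some mean $m_1$. The sum $M=M_1+M_2$ is the moment matrix of a mixture with some mean $m$ and covariance $\Gamma\Gamma'$, where $\Gamma$ is lower triangular and invertible.

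Put $\rho=\Gamma^{-1}(m_1-m)$. Perturbing $m_1$ with $M$ fixed, we may assume that every $\rho_j\ne0$. The covariance of the mixture dominates that of its two component means, so $(g_1/g_2)\rho\rho'\preceq I$. Equivalently,
$$g_1\le\frac1{1+|\rho|^2}.$$

Let $\mathbf Z$ be the tree of Lemma 2 with $z^0=0$, $D=1$, $y_j=\rho_j^2$, and $a_j$ equal to the $j$-th coordinate vector divided by $\rho_j$. Then $\mathbf Z\sim(0,I)$, and $\mathbf Z=\rho$ with probability $1/(1+|\rho|^2)$. Hence $\mathbf R=m+\Gamma\mathbf Z$ has moment matrix $M$ and an atom of mass at least $g_1$ at $m_1$.

The first $j$ coordinates of $\mathbf Z$ jointly take at most $j+1$ values. Together with the constant $1$, these coordinates are $j+1$ orthonormal variables. So every function of them agrees with an affine function on the support. Since $\Gamma$ is triangular, the same holds for the first $j$ coordinates of $\mathbf R$.

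Therefore $\pi$ agrees on the support of $\mathbf R$ with an affine map $L\bar r$ whose block $t$ uses only earlier periods. The support affinely spans $\mathbb R^n$, so this map takes all its values in $\mathcal P$. Thus $L\in\mathcal L$. (This is a multistage form of affine interpolation on a simplex [4].) Finally,
$$\operatorname{tr}(W_LM)=E[W^\pi(\mathbf R)]\ge E[q_2(\mathbf R)]+g_1\,(q_1-q_2)(m_1)\ge\operatorname{tr}(Q_2M)+\operatorname{tr}\big((Q_1-Q_2)M_1\big),$$
where the last step is Jensen's inequality for $q_1-q_2$. This shows $h(M_1,M_2)\ge0$. $\square$
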